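\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}

\title{Chained Covers for Non-IID Data:\\ The Fractional Matching Number
Is the Effective Size of a Networked Sample}
\author{Claude}
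\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chromatic bounds deal with dependent training data by splitting the
sample into independent subsets. They are vacuous when every two
examples are dependent, as are the rows of a random symmetric matrix.
We introduce \emph{chained covers}, which need no independent subset.
Distribution-free uniform bounds for IID data transfer along a chained
cover, and on finite domains the best chained cover gives exactly the
best possible transfer in expectation. Our main application is to
networked samples, in which each example is an arbitrary function of
some independent objects, and objects are shared between examples. For
every pattern of sharing, with fractional matching number $\nu^*$, and
every class of VC dimension $d\geq3$, the minimax excess risk is of order
$\sqrt{(d+\ln(1/\delta))/\nu^*}$ in the agnostic case and
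$(d+\ln(1/\delta))/\nu^*$ in the realizable case, both truncated at one.
The constants are universal. In particular, they do not depend on the
number of objects per example. For a sample of size $m$, the number
$\nu^*$ can exceed the chromatic sample size $m/\chi^*$ by a factor
$m/2$. We also show that these results cannot be deduced from
concentration for each hypothesis: a sample may satisfy the PAC-Bayes
bound with a coefficient arbitrarily close to the IID one while a VC
class overfits it completely.
\end{abstract}

\section{Introduction}

\subsection{Background}
A standard way to analyze $m$ dependent examples is to cover them with
independent subsets and to apply an IID bound to each subset. The
resulting bounds are those of an IID sample of size $m/\chi^*$, where
$\chi^*$ is the fractional chromatic number of the dependency graph.
\citet{ralaivola} obtained PAC-Bayes bounds in this way and applied them
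to ranking, where an example is a pair of objects. They closed with
several questions. Is there a relaxation that is tighter than fractional
covers and still general? Can one conversion principle serve for the
various kinds of IID bounds? They also discussed whether fractional
covers are the only route, taking the extraction of independent subsets
as the starting point.

That starting point becomes costly when an example involves many
objects. Suppose that each of $m$ individuals is described by their
interactions with all the others, and that the interactions of different
pairs are independent. Every interaction affects only two examples, so
one expects the sample to be worth about $m/2$ independent ones. Yet no
two examples are independent, and $m/\chi^*=1$. For a single hypothesis,
the size $m/2$ is known to be correct. For a general VC class, we know of
no earlier result that gives even a uniform law of large numbers in this
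setting.

\subsection{Contribution}
We determine the sample complexity of classification for every pattern
of shared objects. Give the examples nonnegative weights so that those
using any one object weigh at most $1$ in total, and let $\nu^*$ be the
largest possible total weight. Theorem~\ref{th:main} states that, for a
class of VC dimension $d\geq3$, the minimax excess risks at confidence
$1-\delta$ are, up to universal constants,
\[
\min\left\{1,\sqrt{\frac{d+\ln(1/\delta)}{\nu^*}}\right\}\ \text{(agnostic)},
\qquad
\min\left\{1,\frac{d+\ln(1/\delta)}{\nu^*}\right\}\ \text{(realizable)}.
\]
Weighted empirical risk minimization attains the first rate and bagging
attains the second. The number $\nu^*$ is the value of a linear program
of polynomial size, whereas $\chi^*$ is NP-hard to compute.

The main idea is as follows. Draw about $\nu^*/2$ examples at random.
They become independent once we condition on the objects they share. An
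IID argument then lets us replace each of them by a version in which its
unshared objects are resampled. These versions depend on the original
objects half as often, so the operation can be repeated with twice as
many examples. The errors form a convergent series, and in the limit
nothing of the original sample is left.

We call such a decomposition a chained cover. It includes fractional
covers as a special case, and it transfers uniform bounds for arbitrary
bounded function classes (Theorems~\ref{th:chain1}
and~\ref{th:chain2}). Two further results explain its role. On finite
domains it is necessary as well as sufficient for such a transfer
(Theorem~\ref{th:complete}). And the exponential inequality behind the
chromatic PAC-Bayes bound cannot replace it, since that inequality does
not imply uniform convergence for VC classes (Theorem~\ref{th:counter}).

\subsection{Related Results}
Decompositions into independent subsets go back to \citet{hoeffding}.
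They were phrased through fractional covers by \citet{janson} and carried
over to Rademacher bounds by \citet{usunier}. \citet{zhang19} use
approximations of the dependency graph by forests instead, and
\citet{zhangamini} survey the area. These methods give nothing when the
dependency graph is complete. Uniform bounds are available for examples
made of a fixed number of objects, notably pairs
\citep{clemencon,wang18,davezies}. In that regime $\nu^*$ and the size of
the largest independent subset agree up to a factor depending on the
number of objects.

Fractional matchings were brought to learning by \citet{wang17}, from
whom we take the weighting scheme and the word ``networked''. They prove
concentration inequalities for one function with sample size $\nu^*$ and
derive risk bounds from covering numbers in the supremum norm.
Inequalities of this kind follow from the generalized H\"older inequality
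of \citet{finner}; see also \citet{pelekis}, and \citet{gavinsky} for
``read-$k$ families''. An infinite class of classifiers has no finite
cover in the supremum norm. The new step here is the passage from one
function to a class controlled only by its VC dimension or Rademacher
complexity.

Another line of work assumes that examples influence each other weakly,
as in Dobrushin's condition \citep{dagan,dobrushin26}. In the interaction
example above, each row can have the largest possible influence on every
other row. Representing a dependent vector as a conditional expectation
of a simpler one is also the viewpoint of convex-order comparison
theorems, such as that of \citet{vanhandel} for subgaussian vectors.
Example~\ref{ex:rows} shows that a single such comparison with an IID
sample is impossible in our setting.

For IID data, the optimal realizable rate is due to \citet{hanneke},
building on \citet{simon}, and \citet{larsen} showed that the bagging
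method of \citet{breiman} attains it. Those proofs use independent blocks
of data, which we do not have. We borrow from them the idea of bounding
the error inside a small region, and from \citet{adenali} the use of
level sets. We replace independence with a variational argument, which is
an entropic relative of the passage to dense restrictions in
\citet{goos}.

\subsection{Organization of the Paper}
Section~\ref{sec:iid} fixes the notation and collects the IID results we
need. Section~\ref{sec:chained} defines chained covers, states the
general bounds and constructs the cover of a networked sample.
Section~\ref{sec:applications} derives the optimal learning rates and two
further consequences. Three technical lemmas are proved in the appendix.

\section{IID Bounds}
\label{sec:iid}

Examples take values in a standard Borel space $\cZ$. We write
$Df=\int f\,dD$ and $[m]=\{1,\dots,m\}$. The $\sigma_l$ are independent
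uniform signs, and $C$ is a universal constant that may change from line
to line. To avoid questions of measurability, function classes are
countable, except in two counterexamples where the suprema are explicit.
They are also uniformly bounded. We write $\KL$ for the Kullback--Leibler
divergence, $\kl$ for its Bernoulli version and $I(\cdot\,;\cdot)$ for
mutual information.

We measure the complexity of a class $\cF$ by
\[
\Rad_s(\cF):=\sup_{u,u'\in\cZ^s}\E_\sigma\sup_{f\in\cF}
\frac1s\sum_{l=1}^s\sigma_l\big(f(u_l)-f(u'_l)\big).
\]
This is at most twice the worst-case Rademacher complexity. Let $\hD_s$
be the empirical measure of $s$ IID draws from $D$. Symmetrization gives
$\E\sup_f(\hD_sf-Df)\leq\Rad_s(\cF)$, and conversely
(Lemma~\ref{lem:desym}, Appendix)
\begin{equation}
\Rad_s(\cF)\leq4\sup_D\E\sup_{f\in\cF}|\hD_sf-Df|.
\label{eq:desym}
\end{equation}
Any distribution-free bound on the expected uniform deviation of IID
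samples is therefore a bound on $\Rad_s$.

In classification, $\cZ=\mathcal{X}\times\{-1,+1\}$. A classifier $h$ has
error set $E_h=\{(x,y):h(x)\neq y\}$ and risk $R(h)=D(E_h)$. Its excess
risk with respect to a class $\cH$ is $R(h)-\inf_{\cH}R$. We call $D$
realizable if some $h\in\cH$ has $R(h)=0$. If $\cH$ has VC dimension
$d\geq1$, then so does the family of its error sets, and chaining with
the packing bound of \citet{haussler} gives
\begin{equation}
\Rad_s\big(\{\mathbf{1}_{E_h}:h\in\cH\}\big)\leq C\sqrt{d/s}.
\label{eq:vc}
\end{equation}

The \emph{minimax excess risk at confidence $1-\delta$}, over a family of
laws for the sample, is the infimum of the $\eps$ for which some learner,
possibly randomized, has excess risk at most $\eps$ with probability at
least $1-\delta$ under every law in the family.

\begin{theorem}[IID Rates; \citealp{blumer,ehrenfeucht,anthony,hanneke}]
\label{th:iid}
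There is a universal $\delta_0>0$ with the following property. Let $\cH$
have VC dimension $d\geq2$, let $\delta\leq\delta_0$, and put
$\gamma=\min\{1,(d+\ln(1/\delta))/m\}$. Up to universal constants, the
minimax excess risk for $m$ IID examples is $\sqrt\gamma$ over all $D$,
and $\gamma$ over realizable $D$. The lower bounds hold already for
distributions supported on any given shattered set of $d$ points.
\end{theorem}

Only the lower bounds of this theorem will be used.

\section{Chained Bounds}
\label{sec:chained}

Let $\bfZ=(Z_1,\dots,Z_m)$ be a sample with an arbitrary joint law. For a
fixed probability vector $p$, put $\hD=\sum_ip_i\delta_{Z_i}$ and
$D=\E\hD$. When the examples are identically distributed, $D$ is their
common law. None of our upper bounds needs that assumption.

\subsection{Networked Samples, Chained Covers}

\begin{definition}[Networked Sample]
A \emph{design} is a finite set $A$ of objects together with nonempty
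subsets $e_1,\dots,e_m\subseteq A$. The sample $\bfZ$ is \emph{networked}
on this design if
\[
Z_i=\psi_i(O_{e_i}),\qquad i\in[m],
\]
where $O=(O_a)_{a\in A}$ has independent coordinates in standard Borel
spaces and the $\psi_i$ are measurable maps. A \emph{fractional matching}
is a vector $w\in[0,\infty)^m$ with $\sum_{i:a\in e_i}w_i\leq1$ for every
$a\in A$. Its \emph{size} is $n=\sum_iw_i$, and $\nu^*$ is the largest
possible size. The \emph{degree} of the design is
$k=\max_a|\{i:a\in e_i\}|$.
\end{definition}

Given a fractional matching of size $n>0$, we always take $p_i=w_i/n$.
The choice $w_i=1/k$ gives the usual empirical measure, with $n=m/k$. The
dependency graph of a design joins $i$ and $j$ when
$e_i\cap e_j\neq\emptyset$. The examples that use one object form a
clique, so
\[
m/\chi^*\leq m/k\leq\nu^*.
\]

\begin{definition}[Chained Cover]
\label{def:cover}
A \emph{link of size $s$} consists of an integrable weight $W\geq0$ and
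pairs $(U_l,U'_l)\in\cZ^2$, $l\in[s]$, all random and defined jointly
with $\bfZ$, such that the law of $(W,(U_l,U'_l)_{l\in[s]})$ is unchanged
when the two members of any one pair are exchanged. Its \emph{increment}
is the random signed measure
\[
\Lambda=\E\Big[\frac Ws\sum_{l=1}^s(\delta_{U_l}-\delta_{U'_l})\,\Big|\,\bfZ\Big].
\]
A \emph{chained cover} of $\hD$ is a finite or infinite sequence of links
whose increments satisfy $\hD-D=\sum_j\Lambda_j$, in the sense that the
expected total variation norm of the remainder tends to zero.
\end{definition}

The invariance concerns the link alone, and not its joint law with
$\bfZ$. An exact fractional cover $\{(C_j,\omega_j)\}_j$ of the sample by
sets of mutually independent examples is a chained cover of the usual
empirical measure. Indeed, pair each example in $C_j$ with an independent
copy, and take $s_j=|C_j|$ and $W_j=\omega_j|C_j|/m$. What
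Definition~\ref{def:cover} adds is that the points of a link need not be
examples, and need not be independent.

\subsection{Chained Generalization Bounds}

\begin{theorem}[Chained Bound (I)]
\label{th:chain1}
Suppose that $\hD$ has a chained cover with weights $W_j$ and sizes
$s_j$. For every class $\cF$,
\begin{equation}
\E\sup_{f\in\cF}(\hD f-Df)\leq\sum_j\E[W_j]\,\Rad_{s_j}(\cF).
\label{eq:mean}
\end{equation}
If the weights are constants and $\cF$ takes values in $[0,1]$, then for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\sup_{f\in\cF}(\hD f-Df)\leq
\sum_jW_j\left[\Rad_{s_j}(\cF)+\sqrt{\frac{2\ln(1/\delta)}{s_j}}\right].
\label{eq:tail}
\end{equation}
Each statement also holds with $Df-\hD f$ on the left.
\end{theorem}

\begin{proof}
Let $\Delta_j=\sup_f s_j^{-1}\sum_l(f(U_{j,l})-f(U'_{j,l}))$. By
Definition~\ref{def:cover},
\begin{equation}
\sup_f(\hD f-Df)\leq\sum_{j\leq J}\E[W_j\Delta_j\mid\bfZ]+\eta_J,
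\qquad\E|\eta_J|\to0.
\label{eq:partial}
\end{equation}
The law of $(W_j,\Delta_j)$ does not change if the $l$th term of the sum
defining $\Delta_j$ is multiplied by an independent sign $\sigma_l$.
Given the link, the resulting supremum has mean at most
$\Rad_{s_j}(\cF)$. This proves \eqref{eq:mean}.

If $\cF$ takes values in $[0,1]$, changing one sign moves that supremum
by at most $2/s_j$. The inequality of \citet{mcdiarmid} gives
$\E e^{t(\Delta_j-\Rad_{s_j}(\cF))}\leq e^{t^2/(2s_j)}$ for $t>0$.
Suppose that the event $\cE$ on which \eqref{eq:tail} fails has
probability greater than $\delta$. By Jensen's inequality,
\[
\E[\Delta_j\mid\cE]-\Rad_{s_j}(\cF)
\leq\inf_{t>0}\left[\frac{t}{2s_j}+\frac{\ln(1/\delta)}{t}\right]
=\sqrt{\frac{2\ln(1/\delta)}{s_j}}.
\]
The event $\cE$ is determined by $\bfZ$. Averaging \eqref{eq:partial}
over $\cE$ and letting $J\to\infty$ shows that \eqref{eq:tail} holds on
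average over $\cE$, which is a contradiction. For the last claim, replace
each $f$ by $1-f$.
\end{proof}

The next theorem is the central construction of the paper.

\begin{theorem}[Chained Bound (II)]
\label{th:chain2}
Let $\bfZ$ be networked and let $w$ be a fractional matching of size
$n>0$. Then $\hD$ has a chained cover with
\[
W_j=1,\qquad s_j=\lceil2^{j-1}n\rceil,\qquad j=0,1,2,\dots
\]
Hence, for every class $\cF$ with values in $[0,1]$, with probability at
least $1-\delta$,
\begin{equation}
\sup_{f\in\cF}(Df-\hD f)\leq
\sum_{j\geq0}\Rad_{\lceil2^{j-1}n\rceil}(\cF)+7\sqrt{\frac{\ln(1/\delta)}{n}},
\label{eq:chain2}
\end{equation}
and the same bound holds for $\sup_f(\hD f-Df)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Three features of \eqref{eq:chain2} matter for what follows.
\begin{itemize}
\item \emph{Polynomial rates are preserved.} If
$\Rad_s(\cF)\leq cs^{-\alpha}$ for all $s$, with $\alpha>0$, the series is
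at most $c\,n^{-\alpha}\,2^\alpha/(1-2^{-\alpha})$. For $\alpha=1/2$ this
is less than $5c/\sqrt n$.
\item \emph{The design enters only through $n$.} The sizes of the sets
$e_i$ and the way they intersect play no other role.
\item \emph{The links outgrow the sample.} For large $j$ we have $s_j>m$,
and a link contains many resampled versions of the same example. This is
why infinitely many steps can have a finite total cost.
\end{itemize}

\subsection{On the Need for Chained Covers}

There are two simpler ways in which one might try to prove
Theorem~\ref{th:chain2}: compare $\hD$ with an IID sample from $D$, or
start from a concentration inequality for one function. We show that
both fail, and then that chained covers lose nothing.

\begin{example}[Rows of a Symmetric Matrix]
\label{ex:rows}
Let the objects be the pairs $\{i,j\}\subseteq[m]$, with $O_{\{i,j\}}$
uniform on $[0,1]$, and let $Z_i=(O_{\{i,j\}})_{j\neq i}$. Then $D$ is
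uniform on $[0,1]^{m-1}$, $\chi^*=m$ and $\nu^*=m/2$. Let $\cF$ consist of
the indicators of the finite sets in which every two points have an entry
in common. Almost surely, $\sup_f(\hD f-Df)$ equals $1$, while the same
supremum for $s$ IID draws from $D$ equals $1/s$. By Jensen's inequality,
$\hD$ is not a conditional expectation of an IID empirical measure of any
size $s\geq2$. Nor can $\Rad_s$ in \eqref{eq:chain2} be replaced by the
IID deviation under the particular law $D$.
\end{example}

As for concentration, the inequality of \citet{finner} shows that a
networked sample satisfies
\begin{equation}
\E\exp(n\hD f)\leq(De^f)^n\qquad\text{for every bounded }f.
\label{eq:chernoff}
\end{equation}
For $n$ IID examples this is an equality. It implies a PAC-Bayes bound by
the argument of \citet{mcallester}. Indeed, Chernoff's method gives
$\proba(\kl(\hD(E_h)\|R(h))\geq x)\leq2e^{-nx}$, so that
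$\E e^{(n-1)\kl(\hD(E_h)\|R(h))}\leq2n$ when $n>1$. Thus, for every class
and every prior $P$, with probability at least $1-\delta$,
\begin{equation}
\forall Q,\quad
\kl\big(\E_{h\sim Q}\hD(E_h)\,\big\|\,\E_{h\sim Q}R(h)\big)
\leq\frac1{n-1}\left[\KL(Q\|P)+\ln\frac{2n}{\delta}\right].
\label{eq:pb}
\end{equation}

\begin{theorem}[PAC-Bayes Bounds Do Not Imply VC Bounds]
\label{th:counter}
Let $d\geq2$, $\chi>d/(d-1)$ and $m>\max\{d,\chi\}$. There is a sample of
$m$ identically distributed examples whose empirical measure satisfies
\eqref{eq:chernoff}, and hence \eqref{eq:pb}, with $n=m/\chi$, and there
is a class of VC dimension at most $d$ that almost surely contains a
classifier with empirical risk $0$ and risk $1$.
\end{theorem}

\begin{proof}
We use additive secret sharing to build Gaussian vectors $G_1,\dots,G_m$,
of different dimensions, such that any $d$ of them determine all the
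vectors that precede the first of the $d$.

For each $T\subseteq\{2,\dots,m\}$ with $|T|=d$, let
$S_T=(G_1,\dots,G_{\min T-1})$. Let $(\xi_{T,j})_{j\in T}$ be jointly
Gaussian vectors of the dimension of $S_T$, each standard, with sum zero.
Specifically, their coordinates are independent, and each coordinate has
covariance $\frac d{d-1}(\mathrm{Id}-\frac1d\mathbf{1}\mathbf{1}^{\top})$
across $j\in T$. These families are independent of each other and of IID
standard Gaussian scalars $\xi_1,\dots,\xi_m$. For $\theta\geq0$, define
\[
G_j=\big(\xi_j,\ (\xi_{T,j}+\theta S_T)_{T\ni j}\big).
\]
If $j\in T$, then $S_T$ involves only vectors of index less than $j$. The
recursion is therefore well defined, and the dimensions do not depend on
$\theta$.

Let $\Sigma$ be the covariance of $G=(G_1,\dots,G_m)$ and let $\Sigma_0$
be its block diagonal part. At $\theta=0$ we have $\Sigma_0=\mathrm{Id}$
and $\Sigma\preceq\frac d{d-1}\mathrm{Id}$. By continuity, we can fix
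$\theta>0$ with $\Sigma\preceq\chi\Sigma_0$. Under this condition,
Theorem~1 of \citet{chen} states that
$\E\prod_jg_j(G_j)\leq\prod_j(\E g_j(G_j)^\chi)^{1/\chi}$ for all
nonnegative measurable $g_j$. Let the inputs of the sample be the points
$(j,G_j)$ in a uniformly random order, and label them all $+1$. The
examples have a common law $D$, which has no atoms. Taking
$g_j=e^{f((j,\cdot),+1)/\chi}$ and using the arithmetic--geometric mean
inequality gives \eqref{eq:chernoff} with $n=m/\chi$.

For $g$ in the support of $G$, let $h_g$ equal $+1$ exactly on
$\{(j,g_j):j\in[m]\}$. Then $h_G$ has empirical risk $0$ and risk $1$.
Suppose that the classifiers $h_g$ shatter $d+1$ points. Some $h_g$ is
positive on all of them, so they have distinct indices
$j_0<j_1<\dots<j_d$. Take $T=\{j_1,\dots,j_d\}$. For every $g$ in the
support, the $T$-components of $g_{j_1},\dots,g_{j_d}$ add up to
$d\theta(g_1,\dots,g_{j_1-1})$, which determines $g_{j_0}$. A classifier
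that is positive on the last $d$ points is thus positive on the first,
and the points are not shattered.
\end{proof}

At $\theta=0$ the vectors $G_j$ form a networked sample of degree $d$. So
Theorem~\ref{th:chain2} rests on a property that an arbitrarily small
perturbation can destroy while \eqref{eq:chernoff} survives. The following
duality theorem identifies the relevant property.

\begin{theorem}[Completeness of Chained Covers]
\label{th:complete}
Let $\cZ$ be finite, let $\bfZ$ have any law, and let $b(1),b(2),\dots$
be positive numbers. Then
\[
\sup_{\cF:\ \Rad_s(\cF)\leq b(s)\ \forall s}\ \E\sup_{f\in\cF}(\hD f-Df)
=\inf\sum_j\E[W_j]\,b(s_j),
\]
where the infimum is over the chained covers of $\hD$.
\end{theorem}

\begin{proof}
The inequality $\leq$ is \eqref{eq:mean}. For the converse, let $\Omega$
be the support of $\bfZ$, and let $\mathcal V$ be the space of real arrays
on $\Omega\times\cZ$ whose rows and columns sum to zero. It contains
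$v_0(\omega,z)=\proba(\bfZ=\omega)(\hD_\omega(z)-D(z))$, where
$\hD_\omega$ is the value of $\hD$ when $\bfZ=\omega$. Call \emph{atom} an
array
\[
v=\frac1{b(s)}\,\E_\sigma\Big[\delta_{\omega(\sigma)}\otimes
\frac1s\sum_{l=1}^s\sigma_l(\delta_{u_l}-\delta_{u'_l})\Big],
\]
where $u,u'\in\cZ^s$ and $\omega(\cdot)$ maps $\{-1,+1\}^s$ to $\Omega$.
The atoms lie in $\mathcal V$, their set is symmetric, and those with
$s=1$ span $\mathcal V$. Let $N(v)$ be the infimum of $\sum_jc_j$ over all
ways of writing $v=\sum_jc_jv_j$ with finitely many atoms $v_j$ and
$c_j\geq0$. This is a seminorm on $\mathcal V$.

By the Hahn--Banach theorem, there is a linear form $\phi\leq N$ with
$\phi(v_0)=N(v_0)$. Write $\phi(v)=\sum_{\omega,z}v(\omega,z)f_\omega(z)$
and let $\cF=\{f_\omega:\omega\in\Omega\}$. Since $\phi\leq1$ on every
atom, whatever the map $\omega(\cdot)$, we have $\Rad_s(\cF)\leq b(s)$ for
all $s$. Also $\E\sup_f(\hD f-Df)\geq\phi(v_0)=N(v_0)$.

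It remains to turn a decomposition of $v_0$ into a chained cover of the
same cost. Consider a term $cv$, and let
$q=\min_{\omega\in\Omega}\proba(\bfZ=\omega)$. Draw $\sigma$ and an
independent coin with success probability $q$. On success, set
$\bfZ=\omega(\sigma)$. On failure, draw $\bfZ$ from the residual law that
makes its overall law correct; this is possible by the choice of $q$. Let
$W=c/(qb(s))$ on success and $W=0$ on failure. Let $(U_l,U'_l)$ be
$(u_l,u'_l)$ if $\sigma_l=1$ and $(u'_l,u_l)$ otherwise. This is a link
with $\E[W]b(s)=c$, and its increment at $\bfZ=\omega$ is
$cv(\omega,\cdot)/\proba(\bfZ=\omega)$. Taking the links of the different
terms conditionally independent given $\bfZ$ yields the required cover.
\end{proof}

\subsection{Proof of Theorem~\ref{th:chain2}}
\label{sec:proof}

Let $\sP$ be the law of $O$. A \emph{query} is a pair $(i,K)$ with
$K\subseteq e_i$. Its \emph{answer} is the random point
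\[
\psi_i(O_K,O'_{e_i\setminus K}),
\]
where $O'\sim\sP$ is a fresh independent copy of $O$, drawn anew for each
answer. Random queries are always independent of $O$. The \emph{load} of a
law $\lambda$ on queries is $\max_a\lambda(a\in K)$.

\begin{lemma}
\label{lem:link}
Let $\lambda$ have load at most $t$, and let $s\geq1$. There is a law
$\lambda'$ on queries, with the same marginal on $i$ and with load at most
$(s-1)t^2$, and there is a link of size $s$ and weight $1$ in which each
$U_l$ answers a query of law $\lambda$ and each $U'_l$ answers a query of
law $\lambda'$.
\end{lemma}

\begin{proof}
Draw $(i_1,K_1),\dots,(i_s,K_s)$ independently from $\lambda$. Let $L$ be
the set of objects that belong to $K_l$ for at least two values of $l$.
By symmetry, the queries $(i_l,K_l\cap L)$ have a common law $\lambda'$.
For every object $a$,
\[
\proba(a\in K_1\cap L)\leq\sum_{l=2}^s\proba(a\in K_1)\,\proba(a\in K_l)
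\leq(s-1)t^2.
\]
Let $U_l$ be the answer to $(i_l,K_l)$ and let $U'_l$ be the answer to
$(i_l,K_l\cap L)$.

Condition on the queries and on $O_L$. Then $U_l$ is a function of
$O_{K_l\setminus L}$ and of its own fresh copy, while $U'_l$ is a function
of its own fresh copy only. The sets $K_l\setminus L$ are disjoint, so
the $2s$ points are conditionally independent. Both $U_l$ and $U'_l$ are
obtained from $\psi_{i_l}$ by fixing the objects in $K_l\cap L$ and drawing
the others from $\sP$, so they have the same conditional law. Exchanging
them preserves the conditional joint law, and hence the joint law.
\end{proof}

Let $\lambda_0$ select the query $(i,e_i)$ with probability $w_i/n$. Since
$w$ is a fractional matching, its load is at most $1/n$. Put
$t_j=2^{-j}/n$. If $\lambda_j$ has load at most $t_j$, apply
Lemma~\ref{lem:link} with $s=s_j$ and call the new law $\lambda_{j+1}$. Its
load is at most
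\[
(s_j-1)t_j^2\leq2^{j-1}n\,t_j^2=t_{j+1}.
\]

Let $D_j$ be the conditional law, given $O$, of the answer to a query of
law $\lambda_j$. Then $D_0=\hD$, and the $j$th link satisfies
\begin{equation}
\E\Big[\frac1{s_j}\sum_l\delta_{U_{j,l}}\,\Big|\,O\Big]=D_j,\qquad
\E\Big[\frac1{s_j}\sum_l\delta_{U'_{j,l}}\,\Big|\,O\Big]=D_{j+1}.
\label{eq:telescope}
\end{equation}
The answer to $(i,\emptyset)$ is independent of $O$ and has the law of
$Z_i$. Under every $\lambda_j$ the index $i$ has law $w/n$, and
$\lambda_j(K\neq\emptyset)\leq|A|t_j$. Therefore, for every value of $O$,
\begin{equation}
\sup_{B\subseteq\cZ}|D_j(B)-D(B)|\leq|A|\,t_j\longrightarrow0.
\label{eq:limit}
\end{equation}
It follows that $\hD-D=\sum_{j\geq0}(D_j-D_{j+1})$, uniformly in total
variation. Taking conditional expectations given $\bfZ$, which is a
function of $O$, shows that the links form a chained cover. Finally,
\[
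\sum_{j\geq0}\sqrt{\frac2{s_j}}\leq\frac{2}{(1-2^{-1/2})\sqrt n}<\frac7{\sqrt n},
\]
and \eqref{eq:chain2} follows from Theorem~\ref{th:chain1}.\qed

\section{Applications}
\label{sec:applications}

We now state the result announced in the introduction. The learner knows
the design, but not the maps $\psi_i$ or the laws of the objects, and it
observes only $\bfZ$.

\begin{theorem}[Optimal Rates for Networked Samples]
\label{th:main}
Fix a design with fractional matching number $\nu^*$, a class $\cH$ of VC
dimension $d\geq3$, and $\delta\leq\delta_0/2$. Put
\[
\gamma=\min\left\{1,\frac{d+\ln(1/\delta)}{\nu^*}\right\}.
\]
Over the networked samples on this design whose examples have a common
law $D$, the minimax excess risk at confidence $1-\delta$ is $\sqrt\gamma$
up to universal constants. If $D$ is required to be realizable, it is
$\gamma$ up to universal constants.
\end{theorem}

The upper bounds are proved in Sections~\ref{sec:agnostic}
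and~\ref{sec:realizable}, for all $d\geq1$ and $\delta\in(0,1)$. The lower
bounds are proved in Section~\ref{sec:lower}.

For IID data, $\nu^*=m$ and we recover Theorem~\ref{th:iid}. For all pairs
among $\ell$ objects, $\nu^*=\ell/2$. For all pairs between $\ell^+$ and
$\ell^-$ objects, $\nu^*=\min(\ell^+,\ell^-)$. Up to rounding, these are
the sample sizes that \citet{ralaivola} found for ranking and for the
AUC. The two approaches separate when examples involve many objects. For
the $m$ lines of a projective plane, $m/\chi^*=1$ and $\nu^*$ is of order
$\sqrt m$. For the design of Example~\ref{ex:rows}, $m/\chi^*=1$ and
$\nu^*=m/2$.

\subsection{Agnostic Learning}
\label{sec:agnostic}

Take a fractional matching of size $n=\nu^*$. By \eqref{eq:vc} and
Theorem~\ref{th:chain2}, applied in both directions with $\delta/2$, we
have with probability at least $1-\delta$
\[
\sup_{h\in\cH}|R(h)-\hD(E_h)|\leq C\sqrt{\frac{d+\ln(1/\delta)}{n}}.
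\]
A minimizer of the weighted empirical risk $\hD(E_h)$ has excess risk at
most twice this quantity. The same argument with $w_i=1/k$ shows that
unweighted empirical risk minimization, which needs no knowledge of the
design, has excess risk at most $C\sqrt{k(d+\ln(1/\delta))/m}$.

\subsection{Realizable Learning and Bagging}
\label{sec:realizable}

Let $D$ be realizable, and let $w$ be a fractional matching of size
$n\geq8$. (For $\nu^*<8$ the upper bound in Theorem~\ref{th:main} is
trivial.) Put $r=\lfloor n/8\rfloor$. Draw indices
$\mathbf i=(i_1,\dots,i_r)$ independently with law $w/n$, and form the bag
$S=(Z_{i_1},\dots,Z_{i_r})$. Fix any measurable rule that returns a
classifier $h_S\in\cH$ consistent with $S$, and write $E_S$ for its error
set. The learner outputs the majority vote over all bags,
\[
\hat h(x)=\operatorname{sign}\big(\E_{\mathbf i}\,h_S(x)\big),
\]
with ties broken in favor of $+1$.

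\begin{theorem}[Bagging Bound]
\label{th:bagging}
With probability at least $1-\delta$,
$R(\hat h)\leq C\,(d+\ln(1/\delta))/n$.
\end{theorem}

We first bound the error of one bag inside a fixed region. We need the
bound to survive a change in the law of the objects. Below, $\E_\sQ$ means
that $O$ is drawn from $\sQ$, while indices, queries and fresh copies keep
their original laws.

\begin{lemma}
\label{lem:local}
If $\KL(\sQ\|\sP)\leq\kappa$ and $B\subseteq\cZ$ is a fixed set with
$D(B)\leq b$, then
\[
\E_\sQ\,D(E_S\cap B)\leq\frac{C\,\Gamma}{n},\qquad\text{where }
\Gamma=\kappa+d\ln\Big(e+\frac{nb}d\Big).
\]
\end{lemma}

\begin{proof}
For probability measures $\mu,\mu'$ on $\cZ$, let
\begin{equation}
\rho(\mu,\mu')=\sup_{h\in\cH}\Big|\sqrt{\mu(E_h\cap B)}-\sqrt{\mu'(E_h\cap B)}\Big|.
\label{eq:rho}
\end{equation}
This is a pseudometric, and $\rho^2$ is jointly convex. Let $\hD_S$ be the
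empirical measure of the bag. Since $\sQ\ll\sP$, we have $\hD_S(E_S)=0$
almost surely. With the measures $D_j$ of Section~\ref{sec:proof}, the
triangle inequality and \eqref{eq:limit} give
\begin{equation}
\sqrt{D(E_S\cap B)}\leq\rho(\hD_S,D_0)+\sum_{j\geq0}\rho(D_j,D_{j+1}).
\label{eq:triangle}
\end{equation}
Each term corresponds to a link. For the first, pair $S$ with a second
bag drawn independently given $O$, which is a link of size $r$ under
$\sP$. For the others, use the links in \eqref{eq:telescope}. By convexity,
the second moment of each term under $\sQ$ is at most
$\E_\sQ\rho^2(\mu,\mu')$, where $\mu$ and $\mu'$ are the empirical measures
of the two halves of its link.

Consider one of these links, of size $s$, and let $N$ be the number of its
$2s$ points that fall in $B$. Each point $U$ answers a query of load at
most $1/n$ and has law $D$ under $\sP$. By Lemma~\ref{lem:shearer}
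(Appendix) and data processing, its law under $\sQ$ has divergence at most
$\kappa/n$ from $D$. We now use the change of measure inequality
$\E_{\mu_1}g\leq\KL(\mu_1\|\mu_0)+\ln\E_{\mu_0}e^g$ twice. With
$g=\mathbf 1_B$ it gives $\proba_\sQ(U\in B)\leq\kappa/n+2b$, and so
\[
\E_\sQ N\leq2s(\kappa/n+2b).
\]
Applied to the exponential moment of Lemma~\ref{lem:swap} (Appendix), and
followed by Jensen's inequality, it gives
\[
\frac s4\,\E_\sQ\rho^2(\mu,\mu')\leq\kappa+1+d\ln\Big(e+\frac{e\,\E_\sQ N}d\Big).
\]
The argument of the logarithm is at most
$4e(1+s/n)(1+\kappa/d)(1+nb/d)$. Therefore
\[
\E_\sQ\rho^2(\mu,\mu')\leq\frac{C\,\Gamma}s\big(1+\ln(1+s/n)\big).
\]
We have $n/16\leq r\leq n$ and $2^{j-1}n\leq s_j\leq2^jn$. Minkowski's
inequality applied to \eqref{eq:triangle} now yields
\[
\big(\E_\sQ D(E_S\cap B)\big)^{1/2}
\leq C\sqrt{\frac\Gamma n}\Big(1+\sum_{j\geq0}\sqrt{(j+1)2^{-j}}\Big)
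\leq C\sqrt{\frac\Gamma n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bagging}]
The error set of $\hat h$ is contained in
\[
M(O)=\{z\in\cZ:\proba_{\mathbf i}(z\in E_S\mid O)\geq1/2\}.
\]
Let $\eps\in(0,1]$, and suppose that the event $\cE=\{D(M(O))\geq\eps\}$
has probability greater than $\delta$. It suffices to show that
$n\eps\leq C(d+\ln(1/\delta))$. There are three steps.

\paragraph{Choosing a law on the bad event.}
Let $T=(\mathbf i,O_K)$, where $K=e_{i_1}\cup\dots\cup e_{i_r}$. The bag $S$
is a function of $T$. Write $\sQ_T$ for the law of $T$ when $O\sim\sQ$. Each
object belongs to $K$ with probability at most $r/n\leq1/8$, so
Lemma~\ref{lem:shearer} gives
\[
\Psi(\sQ):=\tfrac14\KL(\sQ\|\sP)-\KL(\sQ_T\|\sP_T)\geq\tfrac18\KL(\sQ\|\sP).
\]
Consider the laws with $\sQ(\cE)=1$ and $\KL(\sQ\|\sP)<\infty$, and choose
one, $\sQ$, at which $\Psi$ is within $1/8$ of its infimum. The law
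$\sP(\cdot\mid\cE)$ is a candidate with $\Psi\leq\frac14\ln(1/\delta)$.
Hence
\[
\KL(\sQ\|\sP)\leq\kappa:=2\ln(1/\delta)+1.
\]

\paragraph{Revealing one mistake of the vote.}
Draw $O\sim\sQ$, then $V\sim D(\cdot\mid M(O))$, and draw $\mathbf i$
independently of both. Given $O$, the density of $V$ with respect to $D$
is at most $1/\eps$. The marginal density of $V$ can thus be written
$u/\eps$, where $0\leq u\leq1$ and $Du=\eps$. Comparing the two densities,
\begin{equation}
I(V;O)\leq\E\ln\frac1{u(V)}\leq\ln\frac1\eps.
\label{eq:info1}
\end{equation}
Let $\sQ^z$ be the law of $O$ given $V=z$. The law of $T$ given $V=z$ is
then $\sQ^z_T$. We have the identities
\begin{align*}
\E\KL(\sQ^V\|\sP)&=\KL(\sQ\|\sP)+I(V;O),\\
\E\KL(\sQ^V_T\|\sP_T)&=\KL(\sQ_T\|\sP_T)+I(V;T).
\end{align*}
In particular, $\sQ^V$ is almost surely a candidate in the first step, so
$\E\Psi(\sQ^V)\geq\Psi(\sQ)-1/8$. This reads
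\begin{equation}
I(V;T)\leq\tfrac14I(V;O)+\tfrac18.
\label{eq:info2}
\end{equation}

Put $q(z)=\proba_\sQ(z\in E_S)$. Under $\sQ^z$ we have $z\in M(O)$ almost
surely, so the event $z\in E_S$ has probability at least $1/2$ under
$\sQ^z_T$. Data processing and the inequality
$\kl(q'\|q)\geq q'\ln(1/q)-\ln2$ give
\begin{equation}
I(V;T)=\E\KL(\sQ^V_T\|\sQ_T)\geq\tfrac12\,\E\ln\frac1{q(V)}-\ln2.
\label{eq:info3}
\end{equation}
Together, \eqref{eq:info1}--\eqref{eq:info3} show that
$\E\ln\big(q(V)/\sqrt{u(V)}\big)\geq-\ln4-1/4$. By Jensen's inequality,
\begin{equation}
\frac1\eps\int q\sqrt u\,dD=\E\frac{q(V)}{\sqrt{u(V)}}
\geq\frac{e^{-1/4}}4>\frac16.
\label{eq:overlap}
\end{equation}

\paragraph{Integrating over level sets.}
For $t\in(0,1)$, the set $B_t=\{u>t^2\}$ does not depend on $O$, and
$D(B_t)\leq\eps/t^2$. By \eqref{eq:overlap}, Fubini's theorem and
Lemma~\ref{lem:local},
\[
\frac\eps6<\int_0^1\E_\sQ D(E_S\cap B_t)\,dt
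\leq\frac Cn\left[\kappa+d\ln\Big(e+\frac{n\eps}d\Big)+2d\right],
\]
where we used $\int_0^1\ln(1/t^2)\,dt=2$. So $x=n\eps/d$ satisfies
$x\leq C(\kappa/d+\ln(e+x))$. The logarithm is sublinear, and therefore
$x\leq C(1+\kappa/d)$. That is, $n\eps\leq C(d+\ln(1/\delta))$.
\end{proof}

\subsection{Lower Bounds for Every Design}
\label{sec:lower}

We simulate a networked sample from about $\nu^*$ IID examples. By linear
programming duality, there are numbers $y_a\geq0$ with $\sum_ay_a=\nu^*$
and $c_i:=\sum_{a\in e_i}y_a\geq1$ for every $i$. Let $\cH$ shatter
$x_0,\dots,x_{d-1}$, put $z_0=(x_0,+1)$, and let $D'$ be any distribution
on $\{x_1,\dots,x_{d-1}\}\times\{-1,+1\}$.

Let each object $a$ carry a Poisson number, with mean $y_a$, of
independent marks of law $D'$. Give each example a private coin, stored
in one of its objects. Example $i$ sees at least one mark with
probability $1-e^{-c_i}>1/2$. In that case it equals the first mark it
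sees, in a fixed order, with probability $1/(2(1-e^{-c_i}))$. In all other
cases it equals $z_0$. This sample is networked on the given design, and
every example has law
\[
D=\tfrac12D'+\tfrac12\delta_{z_0}.
\]
Since the $d$ points are shattered, $D$ is realizable whenever $D'$ is,
and the excess risk of any classifier under $D'$ is at most twice its
excess risk under $D$.

The total number of marks has mean $\nu^*$, so it is at most
$m'=\lfloor2\nu^*\rfloor$ with probability at least $1/2$. Conditionally on
this event, the sample can be generated from $m'$ IID draws from $D'$,
without knowing $D'$. A learner with accuracy $\eps$ and confidence
$1-\delta$ for networked samples thus gives a randomized IID learner with
$m'$ examples, accuracy $2\eps$ and confidence $1-2\delta$. Apply the lower
bounds of Theorem~\ref{th:iid} to the class of all classifiers on
$\{x_1,\dots,x_{d-1}\}$. This completes the proof of
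Theorem~\ref{th:main}.\qed

\subsection{Weak Dependencies}

The construction can also take the strength of a dependency into account.
Suppose that the sets $e_i$ are random and possibly empty, independent of
each other and of $O$, and that $Z_i=\psi_i(e_i,O_{e_i})$.

\begin{proposition}
Suppose that $\sum_i\proba(a\in e_i)\leq k$ for every object $a$, where
$k\geq1$. Then the usual empirical measure has a chained cover with unit
weights and sizes $m,s_0,s_1,\dots$, where $s_j=\lceil2^{j-1}m/k\rceil$. In
particular, the uniform deviation over a class of VC dimension $d$ is at
most $C\sqrt{k(d+\ln(1/\delta))/m}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
The examples are independent given $O$. Pairing each of them with a
conditionally independent copy gives a link of size $m$, with increment
$\hD-\E[D_0\mid\bfZ]$, where $D_0=\E[\hD\mid O]$. Now $D_0$ is the weighted
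empirical measure of a fixed design that has one example for each pair
$(i,e)$, with weight $\proba(e_i=e)/k$. These weights form a fractional
matching of size $m/k$. The construction of Section~\ref{sec:proof}, in
which empty sets cause no difficulty, supplies the remaining links.
Conclude with Theorem~\ref{th:chain1} and \eqref{eq:vc}.
\end{proof}

\subsection{A Symmetrization Inequality}

The complexity $\Rad_s$ is a worst case over all points. A variant of the
telescoping argument gives a bound in terms of the Rademacher complexity
of the observed sample, at the price of a factor $k$ in place of
$\sqrt k$. For $k=1$ it is the classical symmetrization inequality.

\begin{proposition}
\label{prop:sym}
For a networked sample on a design of degree $k$, and for every class
$\cF$,
\[
\E\sup_{f\in\cF}\sum_{i=1}^m\big(f(Z_i)-\E f(Z_i)\big)
\leq2k\,\E\sup_{f\in\cF}\sum_{i=1}^m\sigma_if(Z_i).
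\]
\end{proposition}

\begin{proof}
Let $O'$ be one independent copy of $O$. For $j\in[k]$, build a sample
$\bfZ^{(j)}$ by using $O_a$ if at least $j$ of the examples containing $a$
have sign $+1$, and $O'_a$ otherwise. The pair $(\bfZ^{(j)},\sigma)$ has the
same law as $(\bfZ,\sigma)$.

Let $K_i^j$ be the set of $a\in e_i$ that lie in at least $j$ examples
\emph{other than $i$} with sign $+1$. It is independent of $\sigma_i$, and
$K_i^0=e_i$, $K_i^k=\emptyset$. The point $Z_i^{(j)}$ answers the query
$(i,K_i^{j-1})$ if $\sigma_i=+1$, and the query $(i,K_i^j)$ if
$\sigma_i=-1$. Let $\phi_i^j$ be the conditional mean, given $O$, of $f$ at
the answer to $(i,K_i^j)$. Then
\[
2\sum_{j=1}^k\E\big[\sigma_if(Z_i^{(j)})\,\big|\,O\big]
=\sum_{j=1}^k(\phi_i^{j-1}-\phi_i^j)=f(Z_i)-\E f(Z_i).
\]
Sum over $i$, move the supremum over $f$ inside the sum over $j$ and the
conditional expectation, and take expectations.
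\end{proof}

\section{Conclusion}

A sample need not contain two independent examples for VC theory to apply
to it. For data built from shared independent objects, the fractional
matching number takes the place of the sample size in both the agnostic
and the realizable rates, and no learner does better on any design. The
tool behind this result, the chained cover, extends fractional covers and
is exact in the sense of Theorem~\ref{th:complete}.

Several questions remain open. We have not optimized the constants, and
for pairs the chromatic bounds remain numerically preferable. The series
in \eqref{eq:chain2} can be much larger than its first term when $\Rad_s$
decays more slowly than any power of $s$, and we do not know the optimal
bound for such classes. We also do not know whether the factor $k$ in
Proposition~\ref{prop:sym} is necessary. Finally,
Theorem~\ref{th:complete} shows that good chained covers exist whenever a
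transfer is possible, but it does not construct them. Samples built from
objects that are themselves weakly dependent are a natural next case.

\section{Appendix}

\subsection{Technical Lemmas}

The three lemmas below are standard in substance. We prove them in the
forms used above.

\begin{lemma}
\label{lem:desym}
Inequality~\eqref{eq:desym} holds for every class $\cF$ and every
$s\geq1$.
\end{lemma}

\begin{proof}
Fix $u,u'\in\cZ^s$. Let $U_l$ be $u_l$ if $\sigma_l=1$ and $u'_l$ otherwise.
Let $\mu$ be the empirical measure of the $U_l$, and let $D=\E\mu$. Then
$s^{-1}\sum_l\sigma_l(f(u_l)-f(u'_l))=2(\mu f-Df)$. Draw $s$ indices
uniformly from $[s]$, with replacement. Use $U_l$ at the first occurrence
of $l$, and independent copies of $U_l$ at later occurrences. The result is
an IID sample from $D$, and
\[
\E[\hD_s-D\mid\sigma]=\big(1-(1-1/s)^s\big)(\mu-D).
\]
The factor on the right exceeds $1/2$, and Jensen's inequality gives the
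claim.
\end{proof}

The next lemma is the relative entropy form of Shearer's inequality
\citep{chung,gavinsky}.

\begin{lemma}
\label{lem:shearer}
Let $\sP$ be a product law for $(O_a)_{a\in A}$, and let $K\subseteq A$ be
a random set with $\proba(a\in K)\leq t$ for all $a$. For every law $\sQ$,
the marginals on $K$ satisfy
$\E_K\KL(\sQ_K\|\sP_K)\leq t\KL(\sQ\|\sP)$.
\end{lemma}

\begin{proof}
Order $A$. Let $c_a\geq0$ be the mean, under $\sQ$, of the divergence from
$\sP_a$ of the conditional law of $O_a$ given all earlier coordinates. The
chain rule gives $\KL(\sQ\|\sP)=\sum_ac_a$. By convexity, conditioning on
fewer coordinates can only decrease the mean divergence. Hence
$\KL(\sQ_K\|\sP_K)\leq\sum_{a\in K}c_a$, and it remains to average over $K$.
\end{proof}

The last lemma is a form of the swapping argument of \citet{vc}.

\begin{lemma}
\label{lem:swap}
Consider a link of size $s$. Let $\mu$ and $\mu'$ be the empirical measures
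of its two halves, and let $N$ be the number of its points in a fixed set
$B$. With $\rho$ as in \eqref{eq:rho},
\[
\E\exp\left[\frac s4\,\rho^2(\mu,\mu')-d\ln\Big(e+\frac{eN}d\Big)\right]\leq\sqrt2.
\]
\end{lemma}

\begin{proof}
Exchange the members of each pair according to independent signs
$\sigma_l$, and condition on the original points. This does not affect $N$.
By Sauer's lemma, the sets $E_h\cap B$ have at most $(e+eN/d)^d$ traces on
the points. Fix one trace, and let $a$ and $a'$ be its counts in the two
halves. Put $\zeta=(a-a')/\sqrt{a+a'}$, with $0/0=0$. Then
$(\sqrt a-\sqrt{a'})^2\leq\zeta^2$. The sum $a+a'$ does not depend on the
signs, and $a-a'$ is a sum of at most $a+a'$ independent signs. So
$\E e^{t\zeta}\leq e^{t^2/2}$ for all real $t$. With $g$ an independent
standard Gaussian variable,
\[
\E e^{\zeta^2/4}=\E e^{g\zeta/\sqrt2}\leq\E e^{g^2/4}=\sqrt2.
\]
Bounding the maximum over traces by their sum proves the lemma.
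\end{proof}

\end{document}
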